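# How Much Context Does Cascade Correlation for Structures Need?

Claude

*Autonomous unpublished manuscript*

Contextual recursive cascade correlation (CRecCC) is a universal approximator on rooted directed bipositional acyclic graphs (DBAGs). One of its neurons can pass information from children to parents over any distance, but every step from a parent to a child costs a further neuron. We ask how many such steps are needed. For fan-in and fan-out two, we count exactly the DBAGs that a given number of steps cannot distinguish. It follows that the known bounds for height $h$, namely $h$ steps for real-valued functions and $2h$ for input-output isomorphic transductions, are optimal up to additive constants. Our main result is that almost all DBAGs need far less. Under the uniform distribution on DBAGs with $n$ vertices, where the height is typically at least a power of $n$, the two thresholds are $\log_2\log_2 n+O(1)$ and $2\log_2\log_2 n+O(1)$. This many recursive neurons and a feedforward output part suffice for every target. Below the thresholds, some targets cannot be approximated by networks of any size and with any activation functions.

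## 1 Introduction

Cascade correlation builds a network one neuron at a time and freezes each neuron after training (Fahlman & Lebiere, 1990). On acyclic graphs, a new neuron can therefore read the values of frozen neurons at the parents of a vertex without creating cyclic dependencies. This is the CRecCC model of Micheli, Sona, and Sperduti (2004). Hammer, Micheli, and Sperduti (2005) proved that it approximates every measurable function on DBAGs up to inputs of small probability. They also treated input-output (IO) isomorphic transductions, which prescribe an output at every vertex.

The model handles the two directions of an edge very differently. A recursive neuron sees all descendants of a vertex, whereas looking up through $c$ parents requires a chain of $c$ neurons. We call the largest number of such upward steps the *context depth* of a network. For height $h$, the construction of Hammer et al. has context depth $h$ for real-valued functions and $2h$ for transductions. To our knowledge, no better bounds are known.

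Their theorems concern approximation in probability, so it is natural to ask how much context a typical structure needs. We answer this question, as well as its worst-case version, for fan-in and fan-out two:

| Context depth needed | All DBAGs of height at most $h$ | A fraction $1-\epsilon$ of the DBAGs with $n$ vertices |
|---|---|---|
| Real-valued functions | $h-O(1)$ | $\log_2\log_2 n\pm O(1)$ |
| IO isomorphic transductions | $2h-O(1)$ | $2\log_2\log_2 n\pm O(1)$ |

The upper bounds on the right come from a property of random DBAGs: every vertex can reach the root by a walk that goes against the direction of an edge only $\log_2\log_2 n+O(1)$ times. These walks are long, but nearly all of their moves are free for a recursive neuron.

Later work on graph networks mostly concerns models that move information by one edge per layer (Micheli, 2009). With a marked vertex, port numbers, and messages in both directions, such networks can identify all vertices, using a number of layers governed by the diameter (Egressy et al., 2024). For bounded degree, the diameter is at least logarithmic. So is the radius needed to reconstruct a random regular graph from its neighborhoods (Mossel & Sun, 2015).

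The closest analogue of our result is that words of length $O(\log\log n)$ separate the inequivalent states of a random automaton (Trakhtenbrot & Barzdin, 1973; David, 2012). There, transitions are independent and random outputs do the separating. Here, acyclicity couples all edges, labels may be absent, and each vertex has to learn the entire structure.

We borrow three ideas. Exchanging edges between equivalent vertices is standard in the study of color refinement (Arvind, Köbler, Rattan, & Verbitsky, 2017). Describing an acyclic graph as a search tree with additional pointers is used to count compacted trees (Elvey Price, Fang, & Wallner, 2021). Our sampling of the additional edges combines the product formula for Ferrers boards (Goldman, Joichi, & White, 1975) with the urn model of Stam (1983).

Section 2 fixes the notation. Section 3 treats the worst case first and then random structures. Section 4 discusses the scope of the results.

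## 2 Contextual Models and Their Codes

**2.1 Structures.** Fix a label set $\mathcal L=\{1,\dots,r\}$ with $r\ge1$. A DBAG is a finite directed acyclic graph without parallel edges in which exactly one vertex, the root, has no parent. Every vertex $v$ has a label $l(v)\in\mathcal L$, child positions $ch_1(v),ch_2(v)$, and parent positions $pa_1(v),pa_2(v)$. Any position may be empty. The positions are *compatible*: $ch_j(u)=v$ if and only if $pa_j(v)=u$.

Isomorphic DBAGs are identified. Paths from the root determine the vertices, so there are no nontrivial automorphisms. We write $P_n$ for the uniform distribution on DBAGs with $n$ vertices. Under $P_n$, the underlying unlabeled DBAG is uniform too.

A *walk* is a sequence of *downward* moves $ch_j$ and *upward* moves $pa_j$. By compatibility, a walk never leads from two different vertices to the same vertex.

**2.2 Networks.** Neuron $i$ of a CRecCC network computes a value $x_i(v)$. It may read $l(v)$, the values of earlier neurons at $v$ and at its children and parents, and its own values at the children. Empty positions supply fixed initial values. In our lower bounds, a neuron may compute any function of these arguments.

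The last neuron gives the output. It is read at the root for a real-valued function and at every vertex for a transduction. The error of a transduction on a DBAG is the maximum error over its vertices.

**Definition 1.** *The context depth $c(i)$ of neuron $i$ is the maximum of $0$, the numbers $c(j)$ for earlier neurons $j$ that it reads at $v$ or at a child, and the numbers $c(j)+1$ for neurons $j$ that it reads at a parent. The context depth of a network is that of its last neuron.*

A network with $N$ neurons has context depth less than $N$. Appending a feedforward network does not increase the context depth.

**2.3 Codes.** Hammer et al. (2005) introduced the terms

$$rep_1(v)=f\big(l(v),rep_1(ch_1(v)),rep_1(ch_2(v))\big),$$

$$rep_i(v)=f\big(l(v),rep_i(ch_1(v)),rep_i(ch_2(v)),rep_{i-1}(pa_1(v)),rep_{i-1}(pa_2(v))\big),$$

where $f$ is a formal symbol and empty positions are represented by special symbols. The following lemma restates their encoding arguments in the form we need. Its vertices may belong to different DBAGs.

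**Lemma 1.**

1. *We have $rep_i(v)=rep_i(v')$ if and only if the same walks with fewer than $i$ upward moves are possible from $v$ and $v'$, and they end at equal labels.*
2. *The value at $v$ of a neuron of context depth less than $i$ is a function of $rep_i(v)$.*
3. *Some network of $i$ multiplicative neurons with identity activation satisfies $x_i(v)=x_i(v')$ if and only if $rep_i(v)=rep_i(v')$.*

**Proof.** Part 1 follows by unfolding the terms. Part 2 follows by induction over the neurons and the structure, since equal codes force all arguments of the neuron to be equal. For part 3, iterate Cantor's pairing function to obtain an injective polynomial $\pi:\mathbb N^5\to\mathbb N$, and set

$$x_j(v)=1+\pi\big(l(v),x_j(ch_1(v)),x_j(ch_2(v)),x_{j-1}(pa_1(v)),x_{j-1}(pa_2(v))\big),$$

with $x_0=0$ and the value $0$ at empty positions. The same induction gives the claim. ∎

## 3 The Context Needed for Universal Approximation

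**3.1 Structures with Equal Codes.** Assume $i\ge2$, and divide the vertices of a DBAG $\mathcal D$ into *classes* according to $rep_i$. For every class $K$ and every $j$ such that the vertices of $K$ have $j$th parents, permute these parents among the vertices of $K$. If no parallel edges arise, we call the result a *rewiring*. Let $e(K)$ be the number of vertices that have two children in $K$.

**Theorem 1.** *Every rewiring is a DBAG in which each vertex keeps its code $rep_i$. Every DBAG with the same root code as $\mathcal D$ is isomorphic to a rewiring. The number of these DBAGs is*

$$\prod_K\ \sum_{k=0}^{e(K)}(-1)^k\binom{e(K)}{k}\,(|K|-k)!,$$

*where $K$ ranges over the classes whose vertices have two parents.*

**Proof.** In a rewiring, the old code of a child is a proper subterm of the old code of its parent, so there is no cycle. The root remains the only vertex without parents.

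The new $j$th child of $v$ lies in the class of the old one. The new $j$th parent of $v$ was the $j$th parent of a vertex in the class of $v$, so it had the same $rep_{i-1}$ as the old parent. Induction over $k\le i$ and the structure shows that all codes $rep_k$ are preserved.

Now let $\mathcal D'$ have the same root code as $\mathcal D$. The codes of its vertices are the iterated child subterms of the root code, as in $\mathcal D$. The root code occurs once. Any other code $t$ shows a $j$th parent for some $j$. Then $ch_j$ maps the vertices whose code has $j$th child subterm $t$ bijectively onto the vertices with code $t$. By induction on decreasing term length, corresponding classes of $\mathcal D$ and $\mathcal D'$ have equal size. Identifying them exhibits $\mathcal D'$ as a rewiring.

A class with one parent per vertex allows $|K|!$ choices. A class with two allows $|K|!$ choices of first parents. Each of these forbids $e(K)$ disjoint assignments of second parents, and inclusion and exclusion gives the stated sum. Finally, the $\prod|K|!$ permutations that preserve all classes act freely on the rewirings, because DBAGs have no nontrivial automorphisms. The orbits are the isomorphism classes. ∎

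**3.2 The Worst Case.** All our lower bounds use the following configuration.

**Definition 2.** *A trap of depth $c\ge1$ is a set of vertices that is closed under taking children, together with one of its elements, the tip. The tip has two parents and no child, and every walk from the tip that leaves the set has more than $c$ upward moves. Two traps are isomorphic if their induced subgraphs agree, including labels, positions, and tips.*

**Lemma 2.** *Assume a DBAG contains $q+1$ disjoint isomorphic traps of depth $c$. Permuting the second parents of $q$ of the tips gives $q!$ pairwise nonisomorphic DBAGs. They have the same $rep_{c+1}$ at the root and the same $rep_{2c+2}$ at the remaining tip.*

**Proof.** By lemma 1, the tips have the same $rep_{c+1}$. Their parents lie in the respective traps, so no parallel edges arise. By theorem 1, every vertex keeps its $rep_{c+1}$.

A walk from the remaining tip with at most $2c+1$ upward moves either stays in its trap, which is unchanged, or has at most $c$ upward moves left after it first leaves. Thus, this tip keeps its $rep_{2c+2}$.

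Every vertex has a path from the root that uses none of the permuted edges. An isomorphism between two of the DBAGs therefore fixes all vertices, and the two permutations are equal. ∎

**Corollary 1.** *Assume $h\ge5$. Distinguishing all DBAGs of height at most $h$ requires context depth at least $h-3$. Distinguishing all vertices of all these DBAGs requires context depth at least $2h-6$.*

**Proof.** Take a path of $h-4$ vertices ending in $u$. Add vertices $y,z$ with $ch_1(u)=y$ and $ch_2(u)=ch_1(y)=z$. Use three copies of this graph, with all labels equal. Attach one copy to a root and the other two to a second child of the root. The height is $h$, and the copies are traps of depth $h-4$. Apply lemma 2 with $q=2$, which does not change the height, and then lemma 1. ∎

**3.3 A Model for Random DBAGs.** From now on, $n$ is sufficiently large, and

$$\lambda=\log_2\log_2 n,\qquad R=2n/\ln n .$$

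The analysis of $P_n$ has four steps:

- I. Represent a random DBAG by a tree and a matching whose pairs can be revealed one at a time.
- II. Show that every vertex reaches the root with $\lambda+O(1)$ upward moves.
- III. Find many isomorphic traps of depth $\lambda-O(1)$.
- IV. Translate these facts into statements about networks.

Labels play no role in steps I and II.

Run a depth-first search from the root that examines the second child position before the first. The edges along which it discovers vertices form a binary tree $T$. A child position not occupied by an edge of $T$ is an *exit*. Every vertex except the root has exactly one parent position not occupied by an edge of $T$, its *entrance*. Exits and entrances are *slots*. The *color* of a slot is the number, 1 or 2, of its position.

We write $T$ as a word of length $2n+1$. An exit is written $X$, and a tree is written $V$ followed by the words of its first and second branches. Every *place* of the word except the first then stands for one slot. A branch is a first branch exactly if it is preceded by $V$. Hence, the factors $VX$ and $XX$ end in exits of colors 1 and 2, and $XV$ and $VV$ end in entrances of colors 1 and 2, respectively.

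A *subtree* is a vertex with all its descendants in $T$. It occupies an interval of places. An exit and an entrance form an *admissible pair* if they have the same color, the exit lies to the left, and they are not the last two letters of a factor $VXV$.

**Lemma 3.** *Unlabeled DBAGs with $n$ vertices correspond bijectively to binary trees with $n$ vertices equipped with a set of disjoint admissible pairs.*

**Proof.** The search reads the word from right to left. It examines an exit at its $X$ and finishes a vertex at its $V$. In an acyclic graph, an edge outside $T$ leads to a finished vertex, that is, to the right. Compatibility forces equal colors.

Conversely, if disjoint pairs of this kind are added to $T$, all edges lead to the right. The graph is then acyclic, and the search recovers $T$. Since a vertex has only one entrance, a parallel edge must double an edge of $T$. This happens exactly if a first branch is an exit that is joined to the top of the second branch, which is the excluded case. ∎

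For an entrance $b$, let $d(b)$ be the number of earlier entrances of its color minus the number of exits admissible for $b$. Let $S_t$ be the excess of $V$ over $X$ among the first $t$ letters. The factors $VX$ and $XV$ alternate, starting with $VX$. Therefore,

$$d(b)=\begin{cases}0&\text{if $b$ has color 1 and ends a factor }VXV,\\-1&\text{for the other entrances of color 1},\\S_{t-1}-1&\text{if $b$ has color 2 and place }t.\end{cases}\tag{3.1}$$

Fix $T$ and a color $j$. Add $p$ *blank* exits that are admissible for all entrances of this color. The sets of admissible exits increase from left to right, so there are $\prod_b(p-d(b))_+$ ways to give every entrance $b$ of color $j$ its own partner. Here $y_+=\max(y,0)$. A set of pairs that leaves $k$ entrances unmatched arises in this way $p!/(p-k)!$ times. Since $\sum_{p\ge k}1/(p-k)!=e$, the number of sets of disjoint admissible pairs of color $j$ is

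$$M_j(T)=\frac1e\sum_{p\ge0}\alpha_p,\qquad \alpha_p=\frac1{p!}\prod_b\,(p-d(b))_+ .\tag{3.2}$$

The same count shows that the following procedure generates a uniform DBAG. Choose $T$ with probability proportional to $M_1(T)M_2(T)$. Independently for each color $j$, choose the number $p_j$ of blank exits with probability proportional to $\alpha_{p_j}$. Add blank entrances, admissible for all exits including the blank ones, until both sides have equal size. Choose a uniform admissible perfect matching, and discard the pairs that contain a blank.

An *$s$-subtree* is a subtree with at least $s$ and fewer than $2s$ vertices. In particular, a 1-subtree is a factor $VXX$. We call $T$ *regular* if the following conditions hold, where $\kappa\in(0,1]$ is an absolute constant fixed in the appendix.

- (T1) Every word $w$ of length at most $\ln n$ occurs $2^{-|w|}|J|\pm n^{0.9}$ times in every interval $J$.
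- (T2) For all integers $1\le s\le n^{0.02}$ and $j\in\{1,2\}$, every interval $J$ with $|J|\ge n^{0.99}$ contains at least $\kappa|J|s^{-1/2}$ $s$-subtrees whose top has an entrance of color $j$.
- (T3) All but $n^{0.99}$ vertices have at least $n^{0.1}$ ancestors in $T$ among the preceding $n^{0.25}$ places.

**Lemma 4.** *With probability tending to 1, $T$ is regular and $|p_j-R/4|\le R/400$ for both colors. For every $k\ge1$, the probability that $T$ is regular and its word starts with more than $k$ letters $V$ is at most $5/k$.*

The proof is given in the appendix. We now condition on $T,p_1,p_2$ as in the first statement, so that only the matching is random.

A *query* reveals the partner of a slot. The word slot never refers to a blank. A slot is *fresh* if its pair has not been revealed. During an exploration, we call a place *used* if it has been revealed, has been set aside for a query, or lies in a subtree that we have collected. Every exploration below uses at most $n^{0.96}$ places, and its probabilities are conditional on all earlier answers. The *room* of an exit is the number of places to its right, and the room of an entrance is the number of places to its left.

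**Lemma 5.** *Assume $a$ is a fresh slot.*

1. *A given fresh slot that is admissible for $a$ and has distance $t$ from it is its partner with probability between $(3/R)e^{-1.1t/R}$ and $5/R$.*
2. *If $t$ is at most the room of $a$, then the partner is blank or farther away than $t$ with probability between $0.9e^{-1.1t/R}$ and $2e^{-0.9t/R}$.*

**Proof.** The unrevealed part of the matching is uniform. Assume $a$ is an exit of color $j$. Let the fresh entrances of this color choose their partners uniformly, from left to right. The admissible sets are nested, so the number of choices never depends on earlier choices, and this procedure has the correct distribution.

Entrance $b$ has $p_j-d(b)\pm n^{0.96}$ choices. By (T1), this number lies between $0.98R/4$ and $1.02R/4$. As long as $a$ is available, each fresh admissible entrance therefore takes it with probability between $3.9/R$ and $4.1/R$. There are $t/4\pm2n^{0.96}$ such entrances within distance $t$, and $n^{0.96}=o(R)$. Both claims follow by multiplication.

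If $a$ is an entrance, let the exits choose from right to left. Before any query, the number of choices of an exit is $p_j$, plus the number of nonblank exits of its color up to it, minus the number of entrances of its color that are not admissible for it. This is $p_j\pm(2n^{0.9}+1)$, and the same calculation applies. ∎

**Lemma 6.** *Assume $a$ is a fresh exit, $1\le s\le n^{0.02}$, and $J$ is an interval of length at least $n^{0.995}$ that lies to the right of $a$ within distance $t$. With probability at least*

$$\kappa\,(|J|/R)\,s^{-1/2}e^{-1.1t/R},$$

*the partner of $a$ is the entrance of the top of an unused $s$-subtree in $J$. If $a$ is a fresh entrance and $J$ lies to its left, the same bound with $s=1$ holds for the event that the partner is an exit of an unused 1-subtree in $J$.*

**Proof.** A place lies in at most $4s$ $s$-subtrees, and $4sn^{0.96}=o(|J|s^{-1/2})$. By (T2), there are thus at least $\kappa|J|s^{-1/2}/2$ suitable admissible partners. Apply lemma 5. ∎

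In both cases, we call the query a *success* and collect the subtree. We will repeatedly use the Chernoff bound in the following form. If $K$ trials each succeed with conditional probability at least $q$, then fewer than $Kq/2$ succeed with probability at most $e^{-Kq/8}$.

**3.4 Reaching the Root.** We say that a slot is reached when its vertex is reached. The first lemma shows that a logarithmic number of fresh exits leads to a large part of the graph without any upward move.

**Lemma 7.** *Assume $0<\delta\le1/2$. There is a constant $\Lambda$ with the following property. Assume $\Lambda\ln n$ fresh exits of room at least $\delta R$ are given. With probability at least $1-n^{-2}$, using at most $n^{0.955}$ further places, we reach $n^{0.91}$ disjoint subtrees by downward moves alone. Each of them has fewer than $2n^{0.02}$ vertices, has only fresh exits, has a fresh entrance, and lies within the $\delta R$ places that follow one of the given exits.*

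**Proof.** We work in rounds and hold $K_j$ fresh exits in round $j$, where

$$K_1=\lceil\Lambda\ln n\rceil,\qquad s_j=\big\lfloor\min(K_j/\ln n,\ n^{0.02})\big\rfloor,\qquad K_{j+1}=\big\lceil\min(K_js_j^{1/4},\ n^{0.93})\big\rceil .$$

The first round with $K_j\ge n^{0.93}$ is the last one. For large $\Lambda$, the ratio $K_j/\ln n$ is raised at least to the power $1.2$ in each round until it exceeds $n^{0.02}$. After that, only $O(1)$ rounds remain. Thus, there are $O(\log\log n)$ rounds. Put $\eta_j=\kappa\delta2^{-j}/8$. If $\Lambda$ is large enough, then $\eta_j\ge24s_j^{-1/4}$ in all rounds.

In round $j$, query every exit that we hold. Apply lemma 6 with $s=s_j$, taking for $J$ the $\lfloor2^{-j}\delta R\rfloor$ places that follow the exit. A query succeeds with probability at least $\eta_js_j^{-1/2}\ge24s_j^{-3/4}$. Since $K_js_j^{-3/4}\ge\ln n$, there are at least $12K_js_j^{-3/4}$ successes with probability at least $1-n^{-3}$.

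The collected subtrees are disjoint. Their exits are fresh, because they were unused and no answer is an exit. Each subtree has more than $s_j$ exits, so we can keep $K_{j+1}$ exits for the next round.

The last round yields at least $n^{0.915}$ subtrees. At most $K_j/s_j\le2n^{0.91}$ of them have no fresh entrance. The total displacement is at most $\sum_j2^{-j}\delta R\le\delta R$, and $O(n^{0.95}\log\log n)$ places are used. ∎

The next lemma supplies the initial exits. It accounts for all but a constant number of the upward moves.

**Lemma 8.** *Assume a constant $\Lambda$ and a vertex $v$ are given, and at most one query has been made. With probability $1-O(n^{-2})$, using $O(\log n)$ places, we find $\Lambda\ln n$ fresh exits of room at least $R$ that are reached from $v$ with $\lambda+O(1)$ upward moves.*

**Proof.** Call a slot *useful* if its room is at least $2n/3$. We first find $\Lambda'\ln n$ fresh useful slots, where $\Lambda'$ is a large constant.

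A subtree with more than $\ln^2n$ vertices has more than $\ln^2 n$ useful slots. Indeed, either all its entrances are useful, or all its exits are, or it covers the middle third of the word. Only $O(\log n)$ slots will be revealed. Hence, we can stop as soon as we reach the top of such a subtree, and we assume below that this does not occur.

Regard the exits as leaves of $T$. To *climb* from a place $z$ means to pass to the vertex $u$ directly above $z$ and to select a useful slot. This slot is either the entrance of $u$ or an exit in the branch of $u$ that does not contain $z$. One of these is useful, because they are at most $2\ln^2n$ places apart.

We maintain *particles*, each with a fixed place called its *anchor*, a current vertex, and a selected slot. The first particle is anchored at the place after $v$ and climbs from there to $v$. In one round, every existing particle does two things:

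1. It queries its selected slot if this slot is fresh. The answer is *bad* if it is blank or within distance $4\ln^2n$ of an existing anchor. Any other answer becomes the anchor of a new particle, which climbs from there.
2. It climbs from its own current vertex.

After $t$ rounds, all current vertices are reached with at most $t$ upward moves. In step 1, a queried exit leads down to a vertex and then up to its parent in $T$, and a queried entrance leads up directly to the vertex that owns the answer.

Selected slots lie within $2\ln^2n$ of their anchors. By the selection rule and the spacing of the anchors, they are all different, and none is an anchor. So a selected slot can be revealed before its own query only as a bad answer or by the one earlier query.

We run $t=\lambda+O(1)$ rounds and hence make $O(\log n)$ queries. By lemma 5, each answer is bad with probability at most $2n^{-0.3}+O((\ln^3n)/R)\le3n^{-0.3}$. With probability at least $1-n^{-2}$, there are at most seven bad answers. Then at most nine selected slots are revealed prematurely. The number of particles never decreases, and it doubles in all but sixteen rounds. We end with at least $2^{t-16}-9$ fresh useful slots, which is at least $\Lambda'\ln n$ for a suitable $t=\lambda+O(1)$.

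A quarter of the slots found have the same kind and color. If these are exits, we are done. Otherwise, query each of them, and apply lemma 6 to the places at distance between $R$ and $2R$ to its left. The success probability is bounded below by a constant. For large $\Lambda'$, we collect $\Lambda\ln n$ 1-subtrees with probability at least $1-n^{-2}$, at the cost of one upward move. Their exits of the other color are fresh and have room at least $R$. ∎

**Theorem 2.** *Assume $0<\epsilon<1$. There is a constant $C$ such that, for large $n$, with probability greater than $1-\epsilon$ every vertex has a walk to the root with at most $\lambda+C$ upward moves.*

**Proof.** Put $k=\lceil20/\epsilon\rceil$ and $\delta=\epsilon/60$. By lemma 4, except with probability $\epsilon/4+o(1)$, our standing conditions hold and the word starts with at most $k$ letters $V$.

Query the first exit of the word. By lemma 5, except with probability $15\delta+o(1)$, its partner is the entrance of a vertex $x$ that has the property in (T3) and whose place lies between $3\delta R$ and $R\ln\ln n$. From $x$, the root is reached with at most $k$ upward moves.

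Condition on such an answer, and fix a vertex $v$. We show that $v$ reaches $x$ with $\lambda+O(1)$ upward moves, except with probability $O(n^{-2})$. A union bound over $v$ then proves the theorem.

Lemmas 8 and 7 provide $n^{0.91}$ subtrees. We replace them twice by subtrees that lie farther left, first with $z=n$ and then with $z=\delta R$. Each time, the current subtrees lie in $[1,z+n+R]$.

If half of the subtrees lie in $[1,z]$, they supply $\Lambda\ln n$ fresh exits there. Otherwise, we have $n^{0.91}/4$ fresh entrances of one color to the right of $J=(z-\delta R,\,z-\delta R/2]$, within distance $n+2R$. Query them. By lemma 6, each query succeeds with probability $\Omega(n^{-0.55})$. With probability at least $1-n^{-2}$, we collect $\Lambda\ln n$ 1-subtrees in $J$ at the cost of one upward move, and their exits of the other color are fresh. In either case, lemma 7 gives $n^{0.91}$ new subtrees in $[1,z+\delta R]$.

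Every subtree has exits of both colors. So we have now reached $n^{0.91}$ fresh exits of each color in $[1,2\delta R]$. Consider $\lceil n^{0.1}\rceil$ ancestors of $x$ as in (T3). They lie to the right of these exits and are not adjacent to them.

Every query except the first was made at a reached slot. Hence, if the entrance of one of these ancestors has been revealed, that ancestor is reached. Otherwise, query their entrances in turn until one is matched to one of our exits. By lemma 5, each attempt succeeds with probability at least $n^{0.91}(3/R)(\ln n)^{-1.1}$, so all of them fail with probability at most $\exp(-n^{0.005})$. From an ancestor, $x$ is reached by downward moves. ∎

**3.5 Traps in Random DBAGs.** The doubling in lemma 8 cannot be accelerated for all vertices, because rare parts of the graph are complete binary trees directed toward a tip.

**Theorem 3.** *Assume $C$ is an integer with $2^C\ge130+20\log_2r$, and put $c=\lfloor\lambda\rfloor-C$. With probability tending to 1, a DBAG drawn from $P_n$ contains at least $n^{0.2}$ disjoint isomorphic traps of depth $c$.*

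**Proof.** A *$g$-chain* is a subtree with word $V^gX^{g+1}$. It is a path of first children, and we give its vertices the *levels* $0,\dots,g-1$ from top to bottom. Among the last $R$ places, choose disjoint intervals $J_1,\dots,J_{c+1}$ from left to right with $|J_g|=\lfloor2^{-g}R\rfloor$. We will use $O(\sqrt n\log n)$ places. By (T1), $J_g$ therefore always contains at least $8^{-g}R/3$ unused $g$-chains.

An *attempt* starts by collecting an unused $(c+1)$-chain in $J_{c+1}$. For every collected vertex of level $g\ge1$, query its entrance, which has color 2. Require the answer to be the second exit of the bottom vertex of an unused $g$-chain in $J_g$, and collect this chain too. By lemma 5, the requirement is met with probability at least $8^{-g-1}$.

If all requirements are met, we have $2^{c-g}$ vertices of level $g$, and each vertex of level $g\ge1$ has two parents of level $g-1$. Query the remaining $2^{c+1}$ exits of these vertices, and require blank answers. Each is blank with probability at least $1/4$. The attempt is abandoned at the first wrong answer.

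Since $\sum_{g\ge1}(g+1)2^{-g}=3$, an attempt succeeds with probability at least

$$8^{-3\cdot2^c}\cdot4^{-2\cdot2^c}=2^{-13\cdot2^c}\ge n^{-0.1}.$$

Its vertices then form a trap of depth $c$ whose tip is the vertex of level $c$. Indeed, the set is closed under children and can be left only by an upward move from level $0$.

With probability tending to 1, $\lceil\sqrt n\rceil$ attempts yield at least $n^{0.3}$ disjoint traps. They differ only in their labels, and there are at most $r^{2^{c+1}}\le n^{0.1}$ labelings. ∎

**3.6 The Thresholds.** We can now state the main result.

**Theorem 4.** *Assume $r\ge1$ and $0<\epsilon<1/2$. There is a constant $C$ such that the following holds under $P_n$ for all large $n$, where $\lambda=\log_2\log_2n$.*

1. *There are a set of DBAGs of probability greater than $1-\epsilon$ and a CRecCC network with at most $\lambda+C$ multiplicative neurons such that every real-valued function is computed exactly on this set by appending a suitable feedforward network.*
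2. *The same holds for all IO isomorphic transductions with at most $2\lambda+C$ multiplicative neurons.*
3. *For some function with values in $\{-1,1\}$, every network of context depth at most $\lambda-C$ has error at least $1$ with probability greater than $1/2-\epsilon$.*
4. *For some integer-valued function, every network of context depth at most $\lambda-C$ has error at least $1/2$ with probability greater than $1-\epsilon$. For some integer-valued IO isomorphic transduction, the same holds up to context depth $2\lambda-C$.*

**Proof.** Assume that every vertex of $\mathcal D$ reaches the root with at most $c$ upward moves, where $c=\lambda+O(1)$ comes from theorem 2. Suppose $rep_{c+2}(u)=rep_{c+2}(v)$ for two vertices of $\mathcal D$. By lemma 1, the walk from $u$ to the root is also possible from $v$ and ends at a vertex without parents. It thus leads from both vertices to the root, so $u=v$. All classes are singletons, and by theorem 1, no other DBAG has the same $rep_{c+2}$ at its root.

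Next, suppose $rep_{2c+2}(v)=rep_{2c+2}(v')$, where $v$ lies in $\mathcal D$ and $v'$ in any DBAG $\mathcal D'$. Following the walk from $v$ to the root shows that the two roots have the same $rep_{c+2}$. Hence, $\mathcal D'=\mathcal D$ and $v'=v$.

Lemma 1 provides these codes with $c+2$ and $2c+2$ neurons, respectively. A sigmoidal feedforward network with linear output maps finitely many distinct numbers to any prescribed values (Sontag, 1992). This proves parts 1 and 2.

Now take $c$ from theorem 3, put $q=\lceil n^{0.2}\rceil-1$, and call a DBAG *typical* if it contains the traps of that theorem. Group the DBAGs with $n$ vertices by the code $rep_{c+1}$ of the root. A network of context depth at most $c$ is constant on each group. By lemma 2, the group of a typical DBAG has at least $q!$ members. Assigning $-1$ and $1$ as evenly as possible within each group proves part 3. Assigning a different integer to every DBAG proves the first claim of part 4.

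Finally, let the transduction output this integer at every vertex. A network of context depth at most $2c+1$ depends only on $rep_{2c+2}$. By lemma 2, each typical $\mathcal D$ has a vertex whose code is shared by at least $q!$ pairs $(\mathcal D',v')$. If the network has error less than $1/2$ on two different typical DBAGs, their sets of pairs are disjoint. There are only $n$ pairs per DBAG. Hence, the typical DBAGs with error less than $1/2$ have probability at most $n/q!$, which tends to $0$. ∎

**3.7 Some Implications.** By (T3), almost all DBAGs have height at least $n^{0.1}$. On these structures, theorem 4 therefore reduces the known context depth from a power of $n$ to $\log_2\log_2n+O(1)$. As in theorem 3 of Hammer et al. (2005), the identity activation can be replaced by a sigmoid at the price of an arbitrarily small error.

Theorem 2 does not involve labels, and the proof of theorem 3 works for every labeling. In particular, the positive results hold for arbitrarily dependent labels, as long as the unlabeled structure is uniform.

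The recursive connections are essential. At most $3^t$ vertices lie within undirected distance $t$ of the root. For $r\ge2$, a network that moves information by one edge per layer thus needs at least $\log_3n$ layers merely to copy the label of the root to all vertices. On typical DBAGs, a cascade computes every transduction with exponentially smaller context depth.

## 4 Discussion

We have determined, up to additive constants, how much context CRecCC needs in the worst case and under the uniform distribution. In both cases, transductions cost twice as much as real-valued functions. A vertex may have to climb out of one trap before it can examine another.

The results count context depth and recursive neurons. They do not bound the size of the feedforward part or the numerical precision, and they do not concern training. The thresholds are asymptotic, and we have not optimized the constants.

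Our proofs cover compatible positions and fan-in and fan-out two. We expect the threshold $\log_k\log n+O(1)$ for fan-in and fan-out $k$, but we have not proved this. Random graphs with incompatible positions also remain open, since a walk to the root need not identify its starting vertex there.

## Appendix: Proof of Lemma 4

**A.1 Regularity for Random Words.** First, let the $2n+1$ letters be independent and uniform. We express each condition as a property of words and show that any of them fails with total probability at most $\exp(-n^{0.6})$. There are only polynomially many choices of $J$, $w$, and $s$.

For (T1), changing one letter changes a count by at most $\ln n$. The bounded differences inequality gives a failure probability of $\exp(-\Omega(n^{0.8}/\ln^2n))$.

For (T2), let $\mathrm{Cat}_m=\Theta(4^mm^{-3/2})$ be the number of binary trees with $m$ vertices. A given place carries a prescribed letter and is followed by the word of an $s$-subtree with probability

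$$\frac12\sum_{m=s}^{2s-1}\mathrm{Cat}_m\,2^{-2m-1}=\Omega(s^{-1/2}).$$

This event depends on at most $4s$ consecutive letters. Within each residue class of places modulo $4s$, the events are independent, and their expected number in $J$ is $\Omega(|J|s^{-3/2})=\Omega(n^{0.96})$. The Chernoff bound gives (T2) for a suitable $\kappa$.

For (T3), put $g=\lfloor n^{0.25}\rfloor$, and call a place $t>g+1$ *low* if

$$S_{t-1}-\min_{t-1-g\le u\le t-1}S_u<n^{0.1}.$$

Consider a vertex at place $t$ in the word of a tree. For each integer $y$ from this minimum up to $S_{t-1}-1$, take the last $u<t-1$ with $S_u=y$. Then place $u+1$ is a vertex whose subtree contains $t$. So a vertex that is not low has the required ancestors.

By the reflection principle, a place is low with probability $O(n^{0.1}/\sqrt g)=O(n^{-0.025})$. In each residue class modulo $g$, these events are independent, and their expected number is $O(n^{0.725})$. Their number exceeds $n^{0.73}$ with probability at most $\exp(-n^{0.73})$. If this occurs in no class, at most $n^{0.98}$ places are low.

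A random word is the word of a tree with probability $\mathrm{Cat}_n2^{-2n-1}\ge n^{-2}$. Let $U$ be the uniform distribution on trees and $E$ the set of irregular trees. We have shown that

$$U(E)\le n^2\exp(-n^{0.6}).\tag{A.1}$$

Put $\Delta=\lceil n^{0.55}\rceil$. In the same way, Hoeffding's inequality gives $U(\max_tS_t>\Delta)=o(n^{-2})$.

**A.2 Regularity for Search Trees.** The distribution of $T$ is $U$ reweighted by $M_1M_2$. Let $m_j$ be the number of entrances of color $j$, so that $m_1+m_2=N:=n-1$. We use three known facts.

- The Bell numbers satisfy $B_m=e^{-1}\sum_pp^m/p!$ (Dobiński's formula) and $B_{m+1}\le(m+1)B_m$.
- The sequence $B_m/m!$ is log-concave (Asai, Kubo, & Kuo, 2000, theorem 1).
- The number of trees with $m_1=m$ is the Narayana number $\frac1n\binom nm\binom n{m+1}$, which lies between $\binom Nm^2/n$ and $\binom Nm^2$.

Put $\mu=\lfloor N/2\rfloor$, $\beta_m=\binom Nm/\binom N\mu$, and $B=B_\mu B_{N-\mu}$. The last two facts give

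$$B_mB_{N-m}\le B/\beta_m,\qquad U(m_1=m)\le n\beta_m^2,\qquad U(m_1=\mu)\ge n^{-2}.$$

Since $d\ge-1$, equation 3.2 yields $M_j\le B_{m_j+1}\le nB_{m_j}$. Moreover, $U(E\cap\{m_1=m\})\le\sqrt{U(E)\,U(m_1=m)}$. Therefore,

$$\sum_{T\in E}U(T)M_1M_2\le n^2B\sum_{m=0}^N\frac{U(E\cap\{m_1=m\})}{\beta_m}\le n^4B\sqrt{U(E)}.\tag{A.2}$$

If $\max_tS_t\le\Delta$, then $d\le\Delta$, and equation 3.2 yields

$$M_j\ge\frac1e\sum_{p\le n}\frac{p^{m_j}}{(p+\Delta)!}\ge\frac{B_{m_j}}{2(2n)^\Delta}.$$

Here we used that the terms $p^{m_j}/p!$ at least halve from one to the next for $p\ge n$. Restricting to such trees with $m_1=\mu$, we obtain

$$\sum_TU(T)M_1M_2\ge B\exp(-n^{0.56}).\tag{A.3}$$

By equations A.1 to A.3, the search tree is irregular with probability at most $n^5\exp(n^{0.56}-n^{0.6}/2)$, which tends to $0$.

**A.3 The Number of Blanks.** For regular $T$, we have $m_j=n/2\pm2n^{0.9}$ and $-1\le d\le2n^{0.9}$. If $\alpha_p>0$, then

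$$\frac{\alpha_{p+1}}{\alpha_p}=\frac1{p+1}\prod_b\Big(1+\frac1{p-d(b)}\Big).$$

For $p<0.99R/4$, this ratio is at least $\exp(m_j/(p+2))/n\ge n^{1/0.99-1-o(1)}$. For $p+1>1.01R/4$, it is at most $\exp(m_j/(p-2n^{0.9}))/(p+1)\le n^{1/1.01-1+o(1)}$. Summing the two geometric tails shows that $|p_j-R/4|>R/400$ has probability $O(n^{-0.005})$.

**A.4 The Beginning of the Word.** Inserting $VX$ in front of a letter $V$ turns the word of a tree into the word of another tree. By equation 3.1, this adds one zero to the multiset of values $d$ of color 1 and changes neither multiset otherwise. Hence, deleting $VX$ from a factor $VXV$ and inserting it in front of any $V$ preserves $M_1M_2$, and so preserves the probability of the tree.

Let $A$ be the set of regular words that start with more than $k$ letters $V$. Let $A_j$ be the set of all words of trees that start with exactly $j$ letters $V$. By (T1), a word in $A$ has at least $n/5$ factors $VXV$. For $j\le k$, delete $VX$ from one of them and insert it in front of the $j$th letter. The result lies in $A_j$. The original word and the chosen factor can be recovered from the result and the vertex in front of which $VX$ was deleted. Thus,

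$$\tfrac n5\,P_n(A)\le n\,P_n(A_j).$$

The sets $A_1,\dots,A_k$ are disjoint, so summation gives $P_n(A)\le5/k$. ∎
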